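# Maximization of Nonsubmodular Functions under a Latency Constraint: Pseudo-Polynomial Time Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Liu, Chi and Gupta model the delay of sensors that share a channel by a set function. Their guarantees for the resulting constraint require that no sensor can finish transmitting before another is ready. We ask what can be achieved without this requirement. For monotone objectives with diminishing return ratio $\kappa$, we obtain the ratio $1-e^{-\kappa}-\varepsilon$, which is optimal, and never exceed the deadline. For fixed $\kappa$ and $\varepsilon$, the running time is polynomial in the spread $R$, the total transmission latency divided by the smallest one. This dependence is necessary: even for submodular objectives and $O(\log^2R)$ sensors, the ratio $0.59$ takes $R^{\Omega(1)}$ value queries. The algorithm extends to several time steps, additional budgets, and any number of identical channels.

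## 1 Introduction

Consider a set $\mathcal S$ of $m$ sensors that report over one channel. Sensor $v$ becomes ready after a computation latency $c_v\ge0$ and needs the channel for a transmission latency $t_v>0$. If the sensors in $A\subseteq\mathcal S$ transmit in order of readiness, the last one finishes at time

$$h(A)=\max_{v\in A}\Big(c_v+\sum_{u\in A:\,c_u\ge c_v}t_u\Big),\qquad h(\emptyset)=0. \tag{1}$$

Given a deadline $H$ and a monotone nondecreasing function $f:2^{\mathcal S}\to\mathbb R_{\ge0}$, the problem is

$$\max_{A\subseteq\mathcal S}f(A)\quad\text{s.t.}\quad h(A)\le H. \tag{P}$$

Ye, Liu, Chi and Gupta [1] use $h$ in sensor scheduling and federated learning, as their main example of a nonmodular constraint. They analyze greedy algorithms through the extended curvature of $h$, which they bound by assuming $c_v+t_v>c_u$ for all $u,v$ [1, Assumption 3].

Under that assumption, $h(A)=\min_{v\in A}c_v+\sum_{v\in A}t_v$, so the constraint is an ordinary budget once the first sensor is fixed. If the assumption fails for even one pair, then $h(\{u,v\})=h(\{u\})$, the extended curvature is $1$, and the guarantees are zero. We therefore ask when a general latency constraint allows the same approximation ratio as a budget, namely $1-1/e$ for submodular objectives [2,3].

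The answer depends on the *spread*

$$R=\frac{\sum_{v\in\mathcal S}t_v}{\min_{v\in\mathcal S}t_v}.$$

First, we show that for every $K\ge4$ there are $R^{O(K^4\log K)}$ simple timetables that accommodate every feasible set after any one of its $K$ suitably chosen parts is deleted. Second, we use these timetables to obtain the optimal ratio $1-e^{-\kappa}-\varepsilon$. Third, we prove that a power of $R$ is unavoidable. Thus polynomially many queries give $1-1/e-\varepsilon$, for every fixed $\varepsilon$, exactly when the permitted spread is polynomial in $m$. Finally, we treat the combinations of constraints that arise in applications.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t(A)=\sum_{v\in A}t_v$, $f(B\mid A)=f(A\cup B)-f(A)$ and $z_+=\max\{z,0\}$. The optimal value is $\mathrm{OPT}$. The objective is accessed through value queries, and ratios of randomized algorithms hold in expectation. Running times omit a factor polynomial in the encoding length.

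## 2 Preliminaries

**Definition 1.** A monotone function $f$ has *diminishing return (DR) ratio at least* $\kappa\in(0,1]$ if $f(v\mid A)\ge\kappa f(v\mid B)$ whenever $A\subseteq B$ and $v\notin B$.

The case $\kappa=1$ is submodularity. Adding the elements of a set $C$ one at a time gives

$$f(C\mid B)\le\kappa^{-1}f(C\mid A)\qquad\text{for all }C\text{ and all }A\subseteq B. \tag{2}$$

If $C_1,\dots,C_K\subseteq O$ are disjoint, then (2) bounds $f(O)-f(O\setminus C_k)$ by $\kappa^{-1}f(C_k\mid C_1\cup\dots\cup C_{k-1})$. Summing over $k$ yields

$$\max_{k\in[K]}f(O\setminus C_k)\ge\Big(1-\frac1{\kappa K}\Big)f(O). \tag{3}$$

It is convenient to reverse time and give sensor $v$ the individual deadline $d_v=H-c_v$. By (1), $A$ is feasible exactly when $t(\{u\in A:d_u\le d_v\})\le d_v$ for all $v\in A$. This has the following interpretation.

**Observation 1.** A set is feasible if and only if its sensors can be given disjoint intervals, that of $v$ having length $t_v$ and lying in $[0,d_v)$. The intervals can then be placed consecutively from time $0$ in order of nondecreasing $d_v$.

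## 3 Approximation Algorithms

Throughout, $f(\emptyset)=0$, and a lower bound $\kappa>0$ on the DR ratio is known. We discard sensors that are infeasible alone and assume that $m\ge2$. For the algorithm we scale time so that $\min_vt_v=1$, which makes $R=t(\mathcal S)\ge m$. The parameter $K\ge4$ is an integer.

### 3.1 A Small Family of Timetables

**Definition 2.** A *timetable* is a sequence of slots. Slot $s$ has a length $\ell_s$, ends at $D_s=\ell_1+\dots+\ell_s$, and is either *single* or *shared*. Sensor $v$ is *eligible* for $s$ if $D_s\le d_v$ and

- $t_v\le\ell_s$, when $s$ is single;
- $t_v\le\ell_s/K^3$, when $s$ is shared.

A set *fits* the timetable if its sensors can be assigned to slots for which they are eligible, with at most one sensor in each single slot and total transmission latency at most $\ell_s$ in each shared slot.

By Observation 1, a set that fits a timetable is feasible. The next result is an approximate converse.

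**Theorem 1.** *A family $\mathcal T$ of timetables, depending only on $K$ and $(t_v)_{v\in\mathcal S}$, can be listed in time $R^{O(K^4\log K)}$ and has the following property. Every feasible set $O$ can be partitioned into possibly empty classes $C_1,\dots,C_K$ such that, for every $k$, the set $O\setminus C_k$ fits a member of $\mathcal T$.*

The proof is in Appendix A. The difficulty is that a long transmission may leave a tiny gap which is filled by valuable short ones. Its length must then be known to about $\log R$ bits. There can be order $\log R$ long transmissions, so recording all their lengths would give $R^{O(\log R)}$ timetables.

We form the classes by Graham's list scheduling rule [4]. Deleting any class then creates slack at least equal to the current minimum class load. A transmission that is long compared with this slack needs many bits, but it also multiplies the load of its class by a large factor. The numbers of bits therefore telescope to $O(\log R)$ for fixed $K$.

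Slots that hold one large item or many small ones are in the spirit of the containers used in geometric packing [5]. Enumerating short descriptions of a rounded solution is familiar from multiple knapsack problems [6,7].

### 3.2 An Algorithm for General Latencies

We optimize over a timetable in a slightly more general form, which is reused in Section 4.

**Definition 3.** A *packing system* consists of a finite set $E$ of copies of sensors, a partition of $E$ into linearly ordered *cells*, and a finite set of *resources*. Copy $a$ puts a load $w_{ra}\in[0,K^{-3}]$ on resource $r$, and it *watches* at most $\nu$ resources. A set $Y\subseteq E$ with at most one copy per cell is

- *valid* if its total load on every resource is at most $1$;
- *admissible* if, for every $a\in Y$ and every $r$ watched by $a$, the copy $a$ and the copies of $Y$ in later cells put total load at most $1$ on $r$.

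We write $f(Y)$ for the value of the set of sensors that have a copy in $Y$. Inequality (2) remains true for sets of copies. If each copy watches all the resources that it loads, then admissible sets are valid: for each resource, consider the earliest copy that loads it.

**Lemma 2.** *Let $Y^\star$ be valid, and let $V$ be at least $f(Y^\star)$ and every singleton value. There is a randomized algorithm, polynomial in $K$ and the size of the system, that returns an admissible set $Y$ with*

$$\mathbb Ef(Y)\ge(1-e^{-\kappa})f(Y^\star)-\frac{2\nu+2}{\kappa K}V .$$

This lemma combines known techniques: continuous greedy [8], one random choice per cell as in the multinoulli extension [9], and deletion of overflowing elements as in contention resolution [10]. Appendix B gives a full proof.

**Algorithm 1**

*Input:* $\mathcal S$, $f$, $(c_v,t_v)_{v\in\mathcal S}$, $H$, $\kappa$, and $\varepsilon\in(0,1)$.

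1. Set $K=\lceil5/(\kappa\varepsilon)\rceil$ and list $\mathcal T$.
2. For each timetable in $\mathcal T$:
   1. Create a copy $(v,s)$ whenever $v$ is eligible for slot $s$.
   2. For each single slot, put its copies in one cell.
   3. For each shared slot $s$, create a resource. Each copy $(v,s)$ forms its own cell, puts load $t_v/\ell_s$ on this resource, and watches it.
   4. Order the cells arbitrarily and apply Lemma 2.
3. Return the best set of sensors found.

**Theorem 3.** *Algorithm 1 runs in time $R^{O(K^4\log K)}$. It always returns a set $A$ with $h(A)\le H$, and*

$$\mathbb Ef(A)\ge(1-e^{-\kappa}-\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Each set of copies returned by Lemma 2 is valid, so its sensors fit the timetable and are feasible. Apply Theorem 1 and (3) to an optimal solution. They give a timetable with a valid set of value at least $(1-1/(\kappa K))\mathrm{OPT}$. On this timetable, Lemma 2 with $\nu=1$ and $V=\mathrm{OPT}$ gives expected value at least $(1-e^{-\kappa}-5/(\kappa K))\mathrm{OPT}$. The time bound follows from Theorem 1 and Lemma 2. ∎

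For integer latencies we have $R\le mH$, so the algorithm is pseudo-polynomial.

**Remark 1.** If a latency of $(1+\xi)H$ is acceptable, where $0<\xi\le1$, replace each $t_v$ by $\max\{t_v,\xi H/m\}$ and $H$ by $(1+\xi)H$. Feasible sets stay feasible, and the spread becomes at most $m^2/\xi$. An inverse-polynomial overrun thus gives polynomial time for arbitrary latencies.

### 3.3 Optimality of the Ratio and the Running Time

**Theorem 4.** *The following bounds hold for randomized algorithms with unlimited computation.*

*(a) For fixed $\kappa$ and $\varepsilon>0$, attaining $1-e^{-\kappa}+\varepsilon$ on all objectives with DR ratio at least $\kappa$ takes $e^{\Omega(m)}$ queries, even if all $c_v=0$ and all $t_v=1$.*

*(b) There is an absolute constant $\beta>0$ such that attaining $0.59$ on all monotone submodular objectives takes at least $R^\beta$ queries, on instances with arbitrarily large $R$, integer latencies, and $m=O(\log^2R)$.*

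Part (a) is included for completeness. It is due to Nemhauser and Wolsey [2] for $\kappa=1$, and Harshaw et al. [11] prove the analogue for the submodularity ratio.

Part (b) uses $\Theta(\log R)$ time scales. At each scale one must choose between one long transmission and many short ones, and the objective hides the correct pattern of choices. This pattern is the kind of information that Algorithm 1 enumerates. The proof, in Appendix C, combines planted sets [2] with the smoothing used in symmetry arguments [12,13].

**Corollary 5.** *Let $\rho(m)\ge m$, and consider the submodular instances of (P) with $R\le\rho(m)$. If $\rho$ is polynomially bounded, then $1-1/e-\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$. Otherwise, $0.59$ is not attainable with a number of queries polynomial in $m$.*

*Proof.* The first claim is Theorem 3. For the second, take a sequence of $m$ along which $\log\rho(m)/\log m\to\infty$. The instance of Appendix C with parameter $N$ has $O(N^2)$ sensors and spread $e^{O(N)}$, and it needs $e^{\Omega(N)}$ queries. Choose $N=\lfloor c\min\{\log\rho(m),\sqrt m\}\rfloor$ for a small constant $c$, and pad the instance to $m$ sensors with worthless sensors of minimum transmission latency. For large $m$ the spread is at most $\rho(m)$, while $N/\log m\to\infty$. ∎

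### 3.4 Comparisons to Existing Results

First, for modular $f$, problem (P) is to maximize the weight of on-time jobs on one machine. It has a fully polynomial approximation scheme [14], so the spread does not affect the attainable ratio. For submodular $f$ under one budget, $1-1/e$ is also attainable at any spread [3]. Corollary 5 shows that submodularity and unequal computation latencies together behave differently.

Second, for submodular $f$ and general latencies, the best earlier ratio that we know is $1/4$. One creates an interval for each sensor and each integer starting time, as Kawase et al. [15] do for a related problem, and applies an algorithm for interval graphs [16,17]. This takes pseudo-polynomial time. Theorem 3 raises the ratio to $1-1/e-\varepsilon$. The algorithm of Kulik et al. [18] reaches that ratio when the number of distinct $c_v$ is constant. Viewing (P) as unsplittable flow on a path gives $\Omega(1/\log m)$ [19].

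Third, for nonsubmodular $f$, the ratio $1-e^{-\kappa}-\varepsilon$ is known under partition constraints [9]. Theorem 3 attains it under a latency constraint, including all instances where the curvature bounds of [1] vanish. The algorithms of [1] are much faster, however, and their analysis uses the submodularity ratio, which can exceed $\kappa$.

## 4 Specific Application Settings

### 4.1 Sensor Selection

Consider one Kalman filter update with prior covariance $P_\emptyset\succ0$ and posterior covariance $P_A=(P_\emptyset^{-1}+\sum_{v\in A}\sigma_v^{-2}C_v^\top C_v)^{-1}$. The objective $\operatorname{Tr}P_\emptyset-\operatorname{Tr}P_A$ has marginals

$$\frac{C_vP_A^2C_v^\top}{\sigma_v^2+y_A},\qquad y_A=C_vP_AC_v^\top .$$

Each lies between $\lambda_{\min}(P_{\mathcal S})$ and $\lambda_{\max}(P_\emptyset)$ times $y_A/(\sigma_v^2+y_A)$, which is nonincreasing in $A$. Hence Theorem 3 applies with $\kappa=\lambda_{\min}(P_{\mathcal S})/\lambda_{\max}(P_\emptyset)$, the one-step bound of [1].

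Over several time steps, one may use the mutual information between the trajectory and the measurements. It is monotone and submodular for independent measurement noises [20]. Each step then has its own deadline, and budgets may couple the steps.

**Proposition 6.** *Let $\mathcal S$ be partitioned into $n$ sets, each with a latency constraint, and impose $b$ further budget constraints with arbitrary nonnegative costs. Then $1-e^{-\kappa}-\varepsilon$ is attainable in time $R^{O((n+b)K^4\log K)}$, where $K=\lceil(3b+5)/(\kappa\varepsilon)\rceil$.*

*Proof.* Start with an optimal set $O$, and process each budget $\omega(A)\le W$ in turn. If $|O|\le K^4$, put $B=O$. Otherwise split the $K^4$ most expensive elements of $O$ into $K$ groups of size $K^3$. Delete one group from $O$ using (3), and let $B$ be the union of the other groups. The deleted group costs at most $W-\omega(B)$, so every element of $O\setminus B$ costs at most $(W-\omega(B))/K^3$. Later deletions preserve this property and the inequality $\omega(O\setminus B)\le W-\omega(B)$.

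Next apply Theorem 1 within each of the $n$ sets. Merge classes with the same index, and delete one merged class using (3). The total loss is at most $(b+1)\mathrm{OPT}/(\kappa K)$.

The algorithm enumerates one timetable per latency constraint and, for each budget, a set $B$ with $|B|\le K^4$ and $\omega(B)\le W$. It discards the sensors outside $B$ that cost more than $(W-\omega(B))/K^3$. It builds copies, cells and resources for each timetable as in Algorithm 1.

Each budget adds a resource watched by all copies. Copies of $v\notin B$ put load $\omega_v/(W-\omega(B))$ on it, with $0/0=0$, and the other copies put no load. Valid sets satisfy all constraints. For the correct guess, what remains of $O$ gives a valid set. Lemma 2 with $\nu=b+1$ completes the proof. ∎

### 4.2 Client Selection over Several Channels

In federated learning, clients are often chosen by a submodular facility location objective [21], and several channels may be available. With $p$ identical channels, a set is feasible if it can be partitioned into $p$ sets of latency at most $H$.

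**Proposition 7.** *For every number $p$ of identical channels, $1-e^{-\kappa}-\varepsilon$ is attainable in time $R^{O(K^7\log K)}$, where $K=\lceil5/(\kappa\varepsilon)\rceil$.*

*Proof.* Apply the construction of Appendix A to each channel of an optimal solution. Merge classes with the same index and delete one using (3), leaving a set $O'$. If $p<K^3$, enumerate one timetable per channel and proceed as in Theorem 3.

Suppose that $p\ge K^3$. On each channel, schedule $O'$ in deadline order, rounding the length of every sensor of index $j>K$ up to a multiple of $1/m$. This adds less than $1\le\mu_j$ in total, so all deadlines are met by (A.1). The starting times lie in

$$\Theta=\{t(B)+i/m:\ |B|\le K,\ i\in\mathbb Z,\ 0\le i\le m(R+1)\},$$

a set of size $R^{O(K)}$.

Create one resource for each point of $\Theta$. For each $\tau\in\Theta$ with $\tau+t_v\le d_v$, create a copy $(v,\tau)$ in its own cell. It puts load $1/p$ on the points of $\Theta\cap[\tau,\tau+t_v)$ and watches only $\tau$. Order the cells by nonincreasing $\tau$. The schedule of $O'$ is a valid set, so Lemma 2 with $\nu=1$ gives an admissible set of the required expected value.

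Among the returned intervals that contain a given time, take the one in the earliest cell. All the others contain its starting point, so there are at most $p$ of them in total. Intervals with overlap at most $p$ can be assigned greedily to $p$ channels. ∎

## 5 Conclusion

An arbitrary latency constraint allows the same optimal ratio as a cardinality constraint, at a cost polynomial in the spread of the transmission latencies. This cost is necessary even when only value queries are counted. Our exponent grows with $1/(\kappa\varepsilon)$, so the result determines what is attainable and is not a practical method. We leave open whether the exponent can be made an absolute constant.

## Appendix A. Proof of Theorem 1

**The classes.** Number the sensors of $O$ as $1,2,\dots$ in order of nondecreasing deadline, so that $t([j])\le d_j$. Starting from $K$ empty classes, add each sensor $j$ in turn to a class of least current load, where the load of a class $C$ is $t(C)$. Let $\mu_j$ be that load just before $j$ is added. The sequence $\mu_j$ is nondecreasing. It is zero for $j\le K$ and lies in $[1,R]$ for $j>K$.

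Fix $k$ and put $O'=O\setminus C_k$. Just before $j$ is added, $C_k$ has load at least $\mu_j$. Therefore

$$t(O'\cap[j])\le d_j-\mu_j. \tag{A.1}$$

For $0\le i\le\log_2R$, let *epoch* $i$ consist of the sensors with $2^i\le\mu_j<2^{i+1}$. Each epoch is an interval of indices. Put $\eta=1/(16K^3)$. A sensor in epoch $i$ is *small* if $t_j\le\eta2^i$, and *large* otherwise.

Within one class, the intervals $[\mu_j,\mu_j+t_j)$ are disjoint, and those of epoch $i$ start in $[2^i,2^{i+1})$. Summing over the classes, epoch $i$ has at most $K/\eta$ large sensors, and its small sensors have total length at most $K(1+\eta)2^i$.

**The timetable.** We create slots for $O'$ as follows.

1. Each $j\le K$ gets a single slot of length $t_j$.
2. Each large $j$ in epoch $i$ gets a single slot of length $n_ju_i$, where $u_i=\eta2^i/(16K)$ and $n_j=\lceil t_j/u_i\rceil$.
3. The small sensors of epoch $i$ are packed, in index order, into shared slots of length $2^i/16$. When the next sensor does not fit, the current slot is closed and a new one is opened.

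Order all slots by the smallest index that they contain. The size conditions of Definition 2 hold because $\eta2^i=(2^i/16)/K^3$. It remains to check the deadlines and to count the timetables.

**Unused length.** The single slots of epoch $i$ have total unused length at most $(K/\eta)u_i=2^i/16$. Each shared slot of the epoch other than the last has unused length below $\eta2^i$. Since $\eta\le1/1024$, the number of these slots is at most

$$\frac{K(1+\eta)}{1/16-\eta}\le17K .$$

Their total unused length is at most $17K\eta2^i\le2^i/8$. The last shared slot adds at most $2^i/16$. Thus epoch $i$ has unused length at most $2^i/4$, and epochs $0,\dots,i$ together have less than $2^i/2$.

**Deadlines.** Let $j\in O'$ lie in slot $s$. If $j\le K$, then $D_s=t(O'\cap[j])\le d_j$.

Otherwise let $j$ be in epoch $i$. Every slot up to $s$ contains an index at most $j$, so it is of the first kind or belongs to one of the epochs $0,\dots,i$. Shared slots hold consecutive runs of the small sensors of $O'$. Hence at most one slot up to $s$ also contains an index greater than $j$, and such a slot has length at most $2^i/16$. By (A.1) and $\mu_j\ge2^i$,

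$$D_s\le t(O'\cap[j])+\frac{2^i}{16}+\frac{2^i}{2}\le d_j .$$

So $O'$ fits the timetable.

**Counting.** The slots of the first kind come first, and there are at most $(m+1)^K$ choices for their lengths. The other slots follow epoch by epoch. Encode them by a self-delimiting binary string that uses $O(1)$ bits for the end of an epoch, $O(1)$ bits for a shared slot, and $O(1+\log n_j)$ bits for the slot of a large sensor $j$. There are $O(K^4\log R)$ such symbols. Since $\mu_j<2^{i+1}$,

$$n_j\le1+\frac{16K}{\eta}\cdot\frac{t_j}{2^i}\le\frac{32K}{\eta}\cdot\frac{\mu_j+t_j}{\mu_j}.$$

The last fraction is the factor by which $j$ multiplies the load of its class. Its product over the sensors $j>K$ of one class telescopes and is at most $R$. Therefore

$$\sum_{j\text{ large}}\log_2n_j\le\frac K\eta(1+\log_2R)\log_2\frac{32K}\eta+K\log_2R=O(K^4\log K\log R).$$

The whole string thus has length $O(K^4\log K\log R)$. Let $\mathcal T$ consist of the timetables obtained from all choices of the initial lengths and all well-formed strings of at most this length. Since $m\le R$, it can be listed in time $R^{O(K^4\log K)}$. ∎

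## Appendix B. Proof of Lemma 2

We may assume that $E\ne\emptyset$. Let $\mathcal P$ be the polytope of vectors $x\in\mathbb R_{\ge0}^E$ whose sum on each cell is at most $1$ and which satisfy $\sum_aw_{ra}x_a\le1$ for every resource $r$. For $x\in\mathcal P$, draw a set $X$ by letting each cell independently choose its copy $a$ with probability $x_a$, and no copy with the remaining probability. Put $G(x)=\mathbb Ef(X)$.

**The fractional solution.** The function $G$ is multilinear, and $\partial_aG(x)=\mathbb Ef(a\mid X_{-a})$, where $X_{-a}$ omits the choice of the cell of $a$. By (2), every marginal lies in $[0,V/\kappa]$. Each second partial derivative of $G$ is zero or a difference of two expected marginals, so its absolute value is at most $V/\kappa$.

Adding the copies of $Y^\star$ to $X$ one at a time and using (2) gives

$$f(Y^\star)-G(x)\le\mathbb Ef(Y^\star\mid X)\le\kappa^{-1}\langle\nabla G(x),\mathbf 1_{Y^\star}\rangle. \tag{B.1}$$

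Set $T=2K|E|^2$, start from $x=0$, and perform $(1-1/K)T$ steps. In each step, estimate every partial derivative by the mean of $T^2$ samples. The resulting vector $\hat g$ satisfies $\mathbb E\|\hat g-\nabla G(x)\|_1\le|E|V/(\kappa T)$. Find $z\in\mathcal P$ maximizing $\langle\hat g,z\rangle$, and replace $x$ by $x+z/T$.

Since $\mathbf 1_{Y^\star}\in\mathcal P$ and $\|z-\mathbf 1_{Y^\star}\|_\infty\le1$,

$$\langle\nabla G(x),z\rangle\ge\langle\nabla G(x),\mathbf 1_{Y^\star}\rangle-\|\hat g-\nabla G(x)\|_1 .$$

Taylor's formula and (B.1) now give

$$\mathbb E[G(x+z/T)\mid x]\ge G(x)+\frac\kappa T\big(f(Y^\star)-G(x)\big)-\frac{2|E|^2V}{\kappa T^2}.$$

The final point lies in $(1-1/K)\mathcal P$. Iterating the last inequality shows that it satisfies

$$\mathbb EG(x)\ge\big(1-e^{-\kappa(1-1/K)}\big)f(Y^\star)-\frac V{\kappa K}\ge(1-e^{-\kappa})f(Y^\star)-\frac{2V}{\kappa K}. \tag{B.2}$$

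**Rounding.** Fix the final $x$ and draw $X$. Delete $a\in X$ if $a$ and the copies of $X$ in later cells put load greater than $1$ on a resource watched by $a$. The remaining set $Y$ is admissible.

The load of the later cells on a resource is a sum of independent variables in $[0,K^{-3}]$. Its mean is at most $1-1/K$, so its variance is at most $K^{-3}$. By Chebyshev's inequality and a union bound, a drawn copy is deleted with probability at most

$$\frac{\nu K^{-3}}{(K^{-1}-K^{-3})^2}\le\frac{2\nu}K .$$

Let $X_{<a}$ be the part of $X$ in the cells before that of $a$. Restoring the deleted copies in cell order and using (2), we obtain

$$f(X)-f(Y)\le\kappa^{-1}\sum_{a\in X\setminus Y}f(a\mid X_{<a}).$$

The event $a\in X\setminus Y$ depends only on the cell of $a$ and later cells, so it is independent of $X_{<a}$. Hence

$$\mathbb E[f(X)-f(Y)\mid x]\le\frac{2\nu}{\kappa K}\sum_ax_a\,\mathbb Ef(a\mid X_{<a})=\frac{2\nu}{\kappa K}G(x).$$

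If $2\nu\le\kappa K$, this and (B.2) prove the lemma. Otherwise the claimed bound is nonpositive and holds trivially. ∎

## Appendix C. Proof of Theorem 4

**Counting queries.** Let $f$ be a random objective with values in $[0,1]$. Let $\bar f$ be a fixed objective that is at most $r$ on feasible sets, and suppose that $\Pr[f(A)\ne\bar f(A)]\le\pi$ for every fixed $A$.

Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on $\bar f$. Except with probability $(Q+1)\pi$, the functions $f$ and $\bar f$ agree on all its queries and on its output, so the run on $f$ is identical. Averaging over the random bits gives

$$\mathbb Ef(\text{output})\le r+(Q+1)\pi. \tag{C.1}$$

**A planted function.** Fix $\delta\in(0,1)$ and $M=\lceil2\ln(1/\delta)/(\kappa\delta)\rceil$. Take $N$ groups of at least $M$ elements each. Let $O$ contain one uniformly random element of each group, chosen independently. Define

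$$g(a)=\begin{cases}e^{-\kappa a},&0\le a\le\delta,\\ e^{-\kappa\delta}(1+\delta-a),&\delta\le a\le1,\end{cases}$$

$$\psi_O(A)=\min\Big\{1-\delta,\ 1-e^{-\kappa|A\setminus O|/N}g\big(|A\cap O|/N\big)\Big\},\qquad \bar\psi(A)=\min\big\{1-\delta,\ 1-e^{-\kappa|A|/N}\big\}.$$

**Lemma 8.** *The function $\psi_O$ is monotone and has DR ratio at least $\kappa$, with $\psi_O(\emptyset)=0$ and $\psi_O(O)=1-\delta$. For every fixed $A$, $\Pr[\psi_O(A)\ne\bar\psi(A)]\le e^{-\delta^2N/2}$.*

*Proof.* The function $g$ is positive and decreasing, and $|g'(a)|\ge\kappa|g'(a')|$ for $a\le a'$ wherever the derivatives exist. Before truncation at $1-\delta$, the marginals of elements outside $O$ therefore do not increase as $A$ grows. Those of elements in $O$ increase by a factor of at most $1/\kappa$. Truncation replaces a marginal by its minimum with the remaining distance to $1-\delta$. That distance is nonincreasing, so the DR bound is preserved. Also, $g(1)\le\delta$ gives $\psi_O(O)=1-\delta$.

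Since $g(a)\le e^{-\kappa a}$, both functions equal $1-\delta$ when $|A|\ge N\ln(1/\delta)/\kappa$. For smaller $A$, the count $|A\cap O|$ is a sum of $N$ independent indicators with mean at most $|A|/M\le\delta N/2$. The functions agree unless this count exceeds $\delta N$. Hoeffding's inequality gives the stated probability. ∎

**Part (a).** Take groups of size $M$, and set $c_v=0$, $t_v=1$, $H=N$, $\delta=\varepsilon/2$ and $f=\psi_O$. Then $\mathrm{OPT}=1-\delta$, while $\bar\psi\le1-e^{-\kappa}$ on feasible sets. By (C.1), a ratio of $1-e^{-\kappa}+\varepsilon\le1$ forces $(Q+1)e^{-\delta^2N/2}\ge\varepsilon/2$. Since $m=MN$, part (a) follows.

**Part (b): the latencies.** Let $\kappa=1$, $\delta=1/1000$, $\Lambda=1+1/\delta$ and $H=N\Lambda^{2N}$. There are $2N$ blocks of sensors. Every sensor in block $i$ has $c_v=H-N\Lambda^i$, that is, $d_v=N\Lambda^i$. The block contains

- $M$ *long* sensors, each with $t_v=N(\Lambda^i-\Lambda^{i-1})$;
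- $NM$ *short* sensors, each with $t_v=\Lambda^i-\Lambda^{i-1}$.

All latencies are integers, $m=\Theta(N^2)$, and $\log R=\Theta(N)$.

A set that takes either one long sensor or $N$ short sensors from each block is feasible, because its first $i$ blocks have total length $N(\Lambda^i-1)$. Conversely, the deadline of a block is $(1+\delta)N$ times the length of its short sensors. In each block, a feasible set therefore has either one long sensor and at most $\delta N$ short ones, or no long sensor and at most $(1+\delta)N$ short ones.

**The objective.** For $j\in[N]$, let the long sensors of blocks $2j-1$ and $2j$ form one group, and plant a set $O_0$ in these groups as in Lemma 8. Let $I$ be the set of the $N$ blocks that $O_0$ misses. It contains one uniformly random block of each pair, independently across pairs. In every block $i$, split the short sensors into $N$ groups of size $M$ and independently plant a set $O_i$.

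For a set $A$, let $A_0$ be its long sensors and $A_i$ its short sensors in block $i$. Put

$$x(A)=\frac1N\sum_{i\in I}\psi_{O_i}(A_i),\qquad y(A)=\frac1N\sum_{i\in[2N]\setminus I}\psi_{O_i}(A_i),$$

$$\varphi(x,y)=1-\Big(1-\frac{x+y}2\Big)^2+\frac{(|x-y|-\delta)_+^2}4 .$$

With $\lambda=2e/(e^2+2e-1)$, define

$$f(A)=\lambda\,\varphi(x(A),y(A))+(1-\lambda)\,\psi_{O_0}(A_0).$$

The function $\chi(z)=\operatorname{sign}(z)(|z|-\delta)_+$ is nondecreasing and $1$-Lipschitz, and

$$\partial_x\varphi=1-\frac{x+y}2+\frac{\chi(x-y)}2 .$$

On $[0,1]^2$ this derivative is at least $1-\max\{x,y\}\ge0$, and it is nonincreasing in both variables. The same holds for $\partial_y\varphi$ by symmetry. Adding a short sensor increases just one of $x(A)$ and $y(A)$, by an amount that is nonincreasing in $A$. Hence $f$ is monotone and submodular. Also $f(\emptyset)=0$, and $f\le1$ because $\varphi\le x+y-xy$.

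The set $O_0\cup\bigcup_{i\in I}O_i$ is feasible and has $x=1-\delta$ and $y=0$. Since $\varphi(1-\delta,0)\ge1-2\delta$, we get $\mathrm{OPT}\ge1-2\delta$.

**What the queries reveal.** Define

$$s(A)=\frac1{2N}\sum_{i=1}^{2N}\bar\psi(A_i),\qquad \bar f(A)=\lambda\big(1-(1-s(A))^2\big)+(1-\lambda)\bar\psi(A_0).$$

Fix $A$. We have $f(A)=\bar f(A)$ whenever $\psi_{O_i}(A_i)=\bar\psi(A_i)$ for all $i=0,\dots,2N$ and

$$\Big|\sum_{i\in I}\bar\psi(A_i)-\sum_{i\in[2N]\setminus I}\bar\psi(A_i)\Big|\le\delta N .$$

The difference of sums consists of $N$ independent symmetric terms in $[-1,1]$, one for each pair of blocks. Lemma 8 and Hoeffding's inequality therefore allow $\pi=(2N+3)e^{-\delta^2N/2}$ in (C.1).

Now let $A$ be feasible, and let $q$ be the fraction of blocks in which it has no long sensor. Put $\alpha=1-1/e$. Then $|A_0|=2N(1-q)$ and

$$s(A)\le q(1-e^{-1-\delta})+(1-q)\delta\le\alpha q+\delta .$$

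It follows that $\bar f(A)\le F(q)+2\delta$, where

$$F(q)=\lambda\big(1-(1-\alpha q)^2\big)+(1-\lambda)\big(1-e^{-2(1-q)}\big).$$

The function $F$ is concave, and $F'(1/2)=\lambda(1-e^{-2})-2(1-\lambda)/e=0$ by the choice of $\lambda$. Thus

$$F(q)\le F(1/2)=\alpha-\lambda\alpha^2/4<0.5863 ,$$

and (C.1) holds with $r=0.5883$.

An algorithm with ratio $0.59$ has expected value at least $0.59(1-2\delta)>0.5888$. Hence $(Q+1)\pi\ge0.0005$, which gives $Q=e^{\Omega(N)}=R^{\Omega(1)}$. ∎
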